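# The Brøndsted–Rockafellar Theorem for a Whole Efficient Frontier and the Radon–Nikodým Property

Claude

*Autonomous unpublished manuscript*

## Abstract

In Tanino's conjugate duality a multiobjective problem is stable if every point of its infimum set has a multiplier. The first part of this paper treats closed convex problems whose perturbations range over the dual of a Banach space $X$ and whose multipliers are weak* continuous. With one objective, the stable perturbations are always dense in the domain of the perturbation map. With two or more objectives, we prove that they are dense in the norm interior of that domain for all such problems if and only if $X$ has the Radon–Nikodým property.

The second part drops convexity and asks whether some linear perturbation makes the whole supremum set attained. For supercoercive maps with closed epigraph on $\ell_r$ and $p\ge2$ objectives, a generic perturbation does so if $1\le r<p/(p-1)$. For every other $r$, and in every infinite-dimensional Hilbert space, there is such a map for which no linear perturbation does so.

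## 1. Introduction

This paper asks when a small perturbation supplies an infinite-dimensional multiobjective problem with multipliers, or with solutions, along its entire efficient frontier. Conjugate duality for multiobjective problems goes back to Tanino and Sawaragi [2], who worked with Pareto maximal points. Such points need not exist, and Kawasaki [3] and Tanino [1] used a supremum in their place. The strong duality theorem of [1] assumes stability, which requires a multiplier at every point of the infimum set. Later versions, such as [4], also rest on regularity conditions.

In infinite dimensions this is a serious assumption. For constraints in $\ell_\infty$ or $L_\infty$, a Slater condition gives only finitely additive multipliers, whereas prices should lie in $\ell_1$ or $L_1$ (Bewley [5]). Scalar optimization has two general remedies. By the theorem of Brøndsted and Rockafellar [6], a closed convex problem becomes stable after an arbitrarily small perturbation. By the principle of Stegall [7], on a space with the Radon–Nikodým property (RNP) a coercive lower semicontinuous problem has a solution after an arbitrarily small linear perturbation.

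The known extensions do not cover a frontier. Vector variational principles such as [9] produce one efficient point. Baire's theorem handles countably many scalarizations, while a frontier involves a continuum of them. Parametric principles such as [10] let the perturbation depend on the parameter. There are also obstacles. For some norms on spaces containing $c_0$, the norm-attaining functionals contain no two-dimensional subspace (Read [11], Rmoutil [12], Kadets, López, Martín and Werner [13]).

In Part I we settle the question of dense stability for closed convex problems with perturbation space $X'$ and weak* continuous multipliers. For every $p\ge2$, stable perturbations are always dense in the norm interior of the domain exactly when $X$ has the RNP (Theorem 5.1). Thus the scalar theorem extends to constraints in $\ell_\infty$, but not to constraints in $L_\infty[0,1]$. Bourgain [8] characterized the RNP by norm attainment of operators into arbitrary Banach spaces; here two objectives suffice. As a by-product, the norm-attaining functionals on an infinite-dimensional space with the RNP contain an infinite-dimensional subspace (Corollary 3.1; see [13], [14] for this problem).

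In Part II we show that without convexity the number of objectives matters. For supercoercive maps with closed epigraph we give a sufficient condition for generic attainment of the supremum, and a condition under which attainment can fail for all linear perturbations. Together they decide all the spaces $\ell_r$ and $L_r[0,1]$, including the critical exponent.

# Part I: Convex Problems

## 2. Stability and attainment

In this section we recall the concepts of [1] that we need. Let $D\subset R^p$ be a pointed closed convex cone with nonempty interior, and let $D^0$ be its dual cone. We write $y\leqq y'$ if $y'-y\in D$, and $y<y'$ if $y'-y\in\operatorname{int}D$. Fix $e\in\operatorname{int}D$ and $c>0$ such that

$$-c|y|e\leqq y\leqq c|y|e\qquad\forall y\in R^p.$$

Fix also $\mu_0\in\operatorname{int}D^0$ with $\mu_0\cdot e=1$, and put $H=\{y:\mu_0\cdot y=0\}$. The sets $\{y\in D:\mu_0\cdot y\le t\}$ are compact.

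For a nonempty $Y\subset R^p$ with $Y-D\ne R^p$, the supremum of [1] is

$$\operatorname{Sup}Y=cl(Y-D)\setminus(Y-\operatorname{int}D).$$

It is $\{-\infty\}$ if $Y$ is empty and $\{+\infty\}$ if $Y-D=R^p$. We put $\operatorname{Inf}Y=-\operatorname{Sup}(-Y)$. No two points of such a set are related by $<$.

For a set-valued map $F$, $\operatorname{epi}F$ consists of the pairs $(x,y)$ with $y\in R^p$ and $y\geqq y'$ for some $y'\in F(x)$. Its projection to the first factor is $\operatorname{dom}F$. A continuous linear operator $T$ into $R^p$ is a subgradient of $F$ at $(x;y)$, where $y\in F(x)\cap R^p$, if

$$y'-Tx'\not<y-Tx\qquad\text{for all }x'\text{ and all }y'\in F(x').$$

Throughout, $X$ is a real Banach space and $X'$ is its dual. Consider the problems

$$(\mathrm P_u)\qquad\underset{a\in A}{\text{minimize}}\ \varphi(a,u),$$

where $\varphi:A\times X'\to R^p\cup\{+\infty\}$. The perturbation map is $W(u)=\operatorname{Inf}(\varphi(A,u)\cap R^p)$. We give $X'$ the weak* topology. The continuous operators on it, called *multipliers*, are then of the form

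$$\Lambda u=(\langle x_1,u\rangle,\dots,\langle x_p,u\rangle),\qquad x_i\in X.$$

**Definition 2.1** The problem is *closed convex* if $W$ never takes the value $-\infty$ and $\operatorname{epi}W$ is nonempty, convex and weak* closed. A point $u\in\operatorname{dom}W$ is *stable* if for every $y\in W(u)$ some multiplier is a subgradient of $W$ at $(u;y)$.

For example, the problem is closed convex if $A$ is compact and convex and $\{(a,u,y):\varphi(a,u)\leqq y\}$ is nonempty, closed and convex. At a stable $u$, the primal infimum equals the dual supremum, and each of its points is attained in the dual problem ([1], Proposition 6.2, Lemma 7.1 and Theorem 7.1).

We next describe the existence of solutions. Let $F$ be a set-valued map from $X$ to $R^p$ with nonempty epigraph. For $T\in L(X,R^p)$ put

$$Y(T)=\{Tx-y:(x,y)\in\operatorname{epi}F\}.$$

Then $Y(T)-D=Y(T)$, and the conjugate map is $F^*(T)=\operatorname{Sup}Y(T)$.

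We call $F$ *supercoercive* if for every $k>0$ there is $b$ such that $y\geqq(k\|x\|-b)e$ on $\operatorname{epi}F$. In that case, for each bounded set of operators $T$ there is $b$ with

$$Tx-y\leqq(b-\|x\|)e\qquad\forall(x,y)\in\operatorname{epi}F,\tag{2.1}$$

and $F^*(T)$ is the boundary of $Y(T)$.

**Definition 2.2** For supercoercive $F$, the value $F^*(T)$ is *attained* if $F^*(T)\subset Y(T)$, or equivalently if $Y(T)$ is closed.

**Remark 2.1** If $F^*(T)$ is attained, each set $Y(T)\cap(z+D)$ is compact by (2.1). Maximizing $\mu_0$ on it shows that every supremal point $z$ is dominated by a Pareto maximal point $Tx-y$ with $y\in F(x)$. At such $T$, the Pareto conjugate of [2] and the conjugate of [1] determine each other.

## 3. A simultaneous variational principle

In this section we find one linear perturbation that works for a continuum of convex functions. A *slice* of a set $C$ by a functional $\psi$ is a nonempty set $C\cap\{\psi>t\}$. The space $X$ has the RNP if and only if each nonempty bounded subset has slices of arbitrarily small diameter. This property passes to closed subspaces, and it holds in reflexive spaces and in separable dual spaces [17].

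The first lemma is essentially due to Ghoussoub and Maurey [15]. We prove the form that we use.

**Lemma 3.1** *Let $X$ be separable with the RNP, and let $\Phi\subset X'$ be countable. There is a separable closed subspace $N\supset\Phi$ of $X'$ such that the canonical map $X\to N'$ is an isometry, and $N'\setminus X$ is a countable union of weak\* compact convex sets, each at positive distance from $X$.*

(Proof) For each integer $k\ge1$, remove slices of diameter less than $1/k$ from the closed ball of radius $k$ in $X$, one after another. Take intersections at limit ordinals, and stop when nothing remains. The remaining sets are closed and strictly decreasing, so by separability there are only countably many steps.

Let $N$ be the closed span of $\Phi$, of all the functionals used, and of a countable 1-norming set. If a nonempty set lies in the ball of radius $k$, the first removed slice that meets it cuts from it a slice of diameter less than $1/k$. Hence every nonempty bounded subset of $X$ has arbitrarily small slices by elements of $N$.

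Let $L\subset N'$ be nonempty, convex and weak* compact, and let $\varepsilon>0$. We claim that some slice of $L$ by an element of $N$ has either positive distance from $X$ or diameter at most $\varepsilon$.

Suppose that all these slices have distance zero from $X$. For each $\theta>0$ the convex set

$$L_\theta=\{l\in L:\operatorname{dist}(l,X)<\theta\}$$

meets every slice, so it is weak* dense in $L$. The set $C=\{x\in X:\operatorname{dist}(x,L)<1\}$ is nonempty and bounded. Choose $\psi\in N$ and $\gamma>0$ such that $C\cap\{\psi>\sup_C\psi-3\gamma\}$ has diameter at most $\varepsilon$. Choose $x_0\in X$ with $\|x_0\|<1$ and $\psi(x_0)>\|\psi\|-\gamma$, and put

$$S=L\cap\{\psi>\max\nolimits_L\psi-\gamma\}.$$

Let $\theta<1-\|x_0\|$ and $\theta\|\psi\|<\gamma$. If $x\in X$ and $\operatorname{dist}(x,S)<\theta$, then $x+x_0\in C$ and

$$\psi(x+x_0)>\max\nolimits_L\psi+\|\psi\|-3\gamma\ge\sup\nolimits_C\psi-3\gamma.$$

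Therefore $S\cap L_\theta$ has diameter at most $\varepsilon+2\theta$. This set is weak* dense in $S$, so $S$ obeys the same bound. Letting $\theta\to0$ proves the claim.

Now exhaust the ball of radius $k$ in $N'$ by the slices of the claim, with $\varepsilon=1/k$. The ball is weak* compact and metrizable, so there are countably many steps. Replace each slice $L\cap\{\psi>t\}$ by its norm closure $L\cap\{\psi\ge t\}$, which is convex and weak* compact. Keep those at positive distance from $X$.

Given $l\in N'\setminus X$, take $k\ge\|l\|$ with $1/k<\operatorname{dist}(l,X)$. The slice containing $l$ is kept in either alternative of the claim. This completes the proof.

The next lemma removes separability. It adapts Lindenstrauss's compactness argument for extension operators (see [16]).

**Lemma 3.2** *Let $(f_z)$ be a countable family of proper functions from $X$ to $R\cup\{+\infty\}$. There is a separable closed subspace $X_0$, meeting the domain of each $f_z$, such that every $v\in X_0'$ has an extension $u\in X'$ with $\|u\|=\|v\|$ and*

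$$\inf_X(f_z-u)=\inf_{X_0}(f_z-v)\qquad\forall z.$$

(Proof) Fix a finite-dimensional subspace $Z\subset X$ and a finite list $(z_i,r_i)_{i\le n}$ with $r_i$ rational. Each tuple $(x_i)$ with $f_{z_i}(x_i)\le r_i$ defines a seminorm

$$(w,\lambda)\mapsto\Big\|w+\sum_i\lambda_ix_i\Big\|\qquad\text{on }Z\times R^n.$$

These seminorms form a separable set under locally uniform convergence. Select countably many tuples whose seminorms are dense in it.

Repeating this selection countably often, we obtain a countable set $M\subset X$ which contains the selected tuples for every list and every $Z$ spanned by finitely many points of $M$. Let $X_0$ be the closed span of $M$. Lists of length one show that it meets each domain.

Let $v\in X_0'$ and $c_z=\inf_{X_0}(f_z-v)$. Consider such a $Z$, a list, and any tuple $(x_i)$ in $X$ with $f_{z_i}(x_i)\le r_i$. Take selected tuples $(x_i^k)$ whose seminorms converge to that of $(x_i)$. They are bounded, so we may assume $v(x_i^k)\to s_i$. Then $s_i\le r_i-c_{z_i}$, and

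$$v(w)+\sum_i\lambda_is_i\le\|v\|\,\Big\|w+\sum_i\lambda_ix_i\Big\|\qquad\forall(w,\lambda)\in Z\times R^n.$$

The Hahn–Banach theorem gives $u\in X'$ with $\|u\|\le\|v\|$, $u=v$ on $Z$, and $u(x_i)\le r_i-c_{z_i}$. By weak* compactness, one $u$ satisfies all these conditions simultaneously. It extends $v$ and satisfies $f_z-u\ge c_z$ on $X$.

**Theorem 3.1** *Let $X$ have the RNP. Let $f_z$, $z\in R^m$, be proper lower semicontinuous convex functions on $X$ such that, for some constant $c_1$,*

$$f_z\le f_{z'}+c_1|z-z'|\qquad\forall z,z'.\tag{3.1}$$

*Let $O$ be the norm interior of the set of $u\in X'$ for which $f_0-u$ is bounded below. Then for a norm dense set of $u\in O$, the function $f_z-u$ attains its minimum for every $z\in R^m$.*

(Proof) After subtracting a given element of $O$ from every $f_z$, we may assume $0\in O$ and look for an arbitrarily small $u$. The scalar conjugate of $f_0$ is convex, lower semicontinuous and finite on $O$, hence bounded near $0$. So for every sufficiently small $\eta>0$ there is $b$ with

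$$f_0(x)\ge2\eta\|x\|-b.\tag{3.2}$$

We find the required $u$ with $\|u\|<\eta$.

Apply Lemma 3.2 to the $f_z$ with rational $z$. By (3.1), its conclusion holds for all $z$. We may therefore assume that $X$ is separable.

For rational $z$, the epigraph of $f_z$ is then an intersection of countably many closed half-spaces. Let $\Phi$ contain the functionals on $X$ that define them. Take $N$ and $N'\setminus X=\bigcup_nK_n$ from Lemma 3.1. By (3.1), every $f_z$ is $\sigma(X,N)$-lower semicontinuous.

Let $B=\{u\in N:\|u\|<\eta\}$ and

$$M(z,u,\varepsilon)=\{x:(f_z-u)(x)\le\inf(f_z-u)+\varepsilon\}.$$

By (3.1) and (3.2), these sets lie in a ball of some radius $R_k$ whenever $|z|\le k$, $u\in B$ and $\varepsilon\le1$.

Let $G_{n,k}$ be the set of $u\in B$ for which there is $\varepsilon\in(0,1]$ such that, for all $|z|\le k$, the weak* closure of $M(z,u,\varepsilon)$ in $N'$ misses $K_n$. This set is open, because

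$$M(z,u',\varepsilon/2)\subset M(z,u,\varepsilon)\qquad\text{if }R_k\|u-u'\|\le\varepsilon/4.$$

We show that it is dense. Let $u\in B$ and $0<\delta<\operatorname{dist}(K_n,X)$. Take a small $\tau>0$ and put $\varepsilon=\tau\delta/4$. By (3.1) and compactness of $\{|z|\le k\}$, some finite-dimensional $Z\subset X$ meets $M(z,u,\varepsilon)$ for every $|z|\le k$.

The sum of $K_n$ and the closed $\delta$-ball of $N'$ is convex, weak* compact and disjoint from $Z$. Separation gives $\psi\in N$ with

$$\|\psi\|=1,\qquad\psi=0\ \text{on }Z,\qquad\psi\le-\delta\ \text{on }K_n.$$

Put $u'=u+\tau\psi$. Since $\psi$ vanishes on $Z$, we have $\inf(f_z-u')\le\inf(f_z-u)+\varepsilon$ for $|z|\le k$. Hence each $x\in M(z,u',\varepsilon)$ satisfies

$$\inf(f_z-u)-\tau\psi(x)\le(f_z-u')(x)\le\inf(f_z-u)+2\varepsilon.$$

Thus $\psi\ge-\delta/2$ on $M(z,u',\varepsilon)$ and on its weak* closure. So $u'\in G_{n,k}$.

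By Baire's theorem, some $u\in B$ lies in every $G_{n,k}$. Given any $z$, a minimizing sequence for $f_z-u$ is bounded and has a weak* cluster point in $N'$. This point lies in no $K_n$, so it belongs to $X$. By $\sigma(X,N)$-lower semicontinuity it is a minimizer. This completes the proof.

**Corollary 3.1** *Let $X$ have the RNP, and let $V\subset X'$ be a finite-dimensional subspace. For a dense set of $u\in X'$, every functional in $u+V$ attains its norm. If $X$ is infinite-dimensional, the norm-attaining functionals contain an infinite-dimensional linear subspace.*

(Proof) Let $v_1,\dots,v_m$ span $V$. Apply Theorem 3.1 with $f_z=-\sum z_iv_i$ on the unit ball and $f_z=+\infty$ outside it. If $V$ itself consists of norm-attaining functionals, so does $V+Ru$. By density we may choose $u\notin V$, and induction gives the second assertion.

## 4. Spaces without the Radon–Nikodým property

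In this section we show that without the RNP, one real parameter already defeats every perturbation. We use two facts from [17], Chapters III and V. First, $X$ has the RNP if and only if every bounded operator $S:L_1[0,1]\to X$ is representable, that is, given by integration against a bounded strongly measurable function. Second, compact operators on $L_1$ are representable.

**Proposition 4.1** *If $X$ does not have the RNP, there is a nonempty closed bounded convex set $C\subset X\times[0,1]$ such that, for every $u\in X'$, the supremum*

$$\sigma(u,\lambda)=\sup\{\langle x,u\rangle-\lambda s:(x,s)\in C\}$$

*is attained for at most countably many $\lambda\in R$.*

(Proof) Let $S:L_1[0,1]\to X$ be bounded and not representable, with adjoint $S'$. For a set $J$ of positive measure put

$$\mathcal R(J)=\{S1_I/|I|:I\subset J,\ |I|>0\}.$$

There are a set $J_0$ of positive measure and $\delta>0$ with the following property: for each $J\subset J_0$ of positive measure and each finite-dimensional $Z\subset X$, some point of $\mathcal R(J)$ has distance greater than $\delta$ from $Z$.

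Indeed, suppose otherwise, and let $\varepsilon>0$. By exhaustion and convexity, for each $k\ge1$ there is a set $J_k$ of measure greater than $1-\varepsilon2^{-k}$ such that $\mathcal R(J_k)$ lies within $1/k$ of a finite-dimensional subspace. Then $\mathcal R(\bigcap_kJ_k)$ is relatively compact. So $S$ is representable on a set of measure at least $1-\varepsilon$. Since $\varepsilon$ is arbitrary, $S$ is representable, a contradiction.

Choose finite-dimensional subspaces $Z_1\subset Z_2\subset\cdots$ whose union is dense in the range of $S$. For each $n$ and each $J\subset J_0$ of positive measure, the Hahn–Banach theorem gives a functional $\psi$ of norm one, vanishing on $Z_n$, with $S'\psi>\delta$ on a subset of $J$ of positive measure. Finitely many such subsets cover $J_0$ up to measure $2^{-n-1}|J_0|$.

Discard the uncovered parts for all $n$. We obtain a set $\Omega$ of positive measure, unit functionals $\psi_{n,1},\dots,\psi_{n,k_n}$ vanishing on $Z_n$, and measurable indices $j_n(\omega)$ such that

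$$(S'\psi_{n,j_n(\omega)})(\omega)>\delta\qquad\forall\omega\in\Omega,\ \forall n.\tag{4.1}$$

The compact space $\prod_n\{1,\dots,k_n\}$ embeds homeomorphically in $[0,1]$. Let $m(\omega)$ be the image of $(j_n(\omega))_n$. The inverse of the embedding is uniformly continuous. So for each $n$ there is $\gamma_n>0$ such that $j_n$ is constant on every set $\{|m-s|<\gamma_n\}$, $s\in R$.

Let $C$ be the closure of the set of pairs $(Sg,\int gm)$, where $g$ runs over the probability densities on $\Omega$. Then

$$\sigma(u,\lambda)=\operatorname*{ess\,sup}_\Omega\,(S'u-\lambda m).$$

Fix $u$. The convex function $\sigma(u,\cdot)$ is differentiable outside a countable set. Let it have derivative $-s$ at $\lambda$, and put $\Delta=\sigma(u,\lambda)-(S'u-\lambda m)\ge0$. The inequalities $S'u-(\lambda\pm\tau)m\le\sigma(u,\lambda\pm\tau)$ give

$$\Delta\ge\tau|m-s|-o(\tau)\quad\text{almost everywhere}\qquad(\tau\downarrow0),$$

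where the remainder does not depend on $\omega$. Hence for each $n$, $\Delta$ is essentially bounded away from zero on $\{|m-s|\ge\gamma_n\}$.

Suppose that $\sigma(u,\lambda)$ is attained. Then there are densities $g_i$ with $Sg_i\to x\in X$ and $\int g_i\Delta\to0$. For each $n$, the mass of $g_i$ outside $\{|m-s|<\gamma_n\}$ tends to zero. If $j$ is the value of $j_n$ on this set, (4.1) gives

$$\langle x,\psi_{n,j}\rangle=\lim_i\int g_i\,S'\psi_{n,j}\ge\delta.$$

Thus $\operatorname{dist}(x,Z_n)\ge\delta$ for all $n$. This is impossible, since $x$ is in the closure of the range of $S$.

## 5. Density of stable perturbations

We can now prove the main theorem.

**Theorem 5.1** *Let $p\ge2$. The following are equivalent for a Banach space $X$.*

*(a) $X$ has the RNP.*

*(b) For every closed convex problem with perturbation space $X'$, the stable points are norm dense in the norm interior of $\operatorname{dom}W$.*

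*(c) For every supercoercive map $F$ from $X$ to $R^p$ with nonempty closed convex epigraph, $F^*(\langle\cdot,u\rangle e)$ is attained for a norm dense set of $u\in X'$.*

*If (a) fails, there is a closed convex problem with $A=[0,1]$ and a finite, norm Lipschitz $\varphi$ such that, for every $u$, $(\mathrm P_u)$ has a continuum of Pareto minimal values and at most countably many of them have a multiplier.*

(Proof) (a)⟹(b). Put

$$h(u,z)=\inf\{t:(u,z+te)\in\operatorname{epi}W\}.$$

Then $h(u,z)\le h(u,z')+c|z-z'|$, and $h(u,z)=0$ for $z\in W(u)\cap R^p$. Hence each $h(\cdot,z)$ is a proper weak* lower semicontinuous convex function with domain $\operatorname{dom}W$. By the Fenchel–Moreau theorem it is the scalar conjugate of

$$f_z(x)=\sup_u[\langle x,u\rangle-h(u,z)].$$

These functions satisfy the assumptions of Theorem 3.1, and $O$ is the norm interior of $\operatorname{dom}W$.

Let $u$ belong to the dense set given by that theorem, and let $z\in W(u)$. A minimizer $x$ of $f_z-u$ satisfies

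$$h(u',z)\ge\langle x,u'-u\rangle\qquad\forall u'\in X'.$$

Put $\Lambda=\langle x,\cdot\rangle e$. If $y'\in W(u')$ and $y'-\Lambda u'<z-\Lambda u$, then $h(u',z)<\langle x,u'-u\rangle$, a contradiction. So $\Lambda$ is a subgradient at $(u;z)$, and $u$ is stable.

(a)⟹(c). Put $f_z(x)=\inf\{t:(x,te-z)\in\operatorname{epi}F\}$. Theorem 3.1 applies with $O=X'$. Take $u$ from its dense set and let $T=\langle\cdot,u\rangle e$. For real $s$,

$$z-se\in Y(T)\iff f_z(x)-\langle x,u\rangle\le s\ \text{ for some }x.$$

If $z\in cl\,Y(T)$, the left side holds for all $s>0$. The minimum of $f_z-u$ is then at most $0$, so $z\in Y(T)$.

For the converses, suppose that (a) fails, and take $C$ and $\sigma$ from Proposition 4.1. Since $p\ge2$, we may choose $v\in H$ so long that $\pm v+te\notin D$ for all $|t|\le1$.

*Failure of (b).* Define

$$\varphi(\lambda,u)=\sigma(u,\lambda)e+\lambda v,\qquad\lambda\in[0,1].$$

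The function $\sigma$ is convex, norm Lipschitz and jointly lower semicontinuous for the weak* topology. So the problem is closed convex and $\operatorname{dom}W=X'$. Since $\sigma(u,\cdot)$ is 1-Lipschitz, the points $\varphi(\lambda,u)$, $\lambda\in[0,1]$, are distinct and pairwise incomparable. All of them are Pareto minimal and belong to $W(u)$.

Suppose that a multiplier $\Lambda$ is a subgradient at $(u;\varphi(\lambda,u))$. Separate the convex set $\{y-\Lambda u':(u',y)\in\operatorname{epi}W\}$ from $\varphi(\lambda,u)-\Lambda u-\operatorname{int}D$ by some $\mu\in D^0$ with $\mu\cdot e=1$. Write $\mu\cdot\Lambda u'=\langle x,u'\rangle$ with $x\in X$. Taking $y=\varphi(\lambda,u')$ gives

$$\sigma(u',\lambda)\ge\sigma(u,\lambda)+\langle x,u'-u\rangle\qquad\forall u'.$$

Now $\sigma(\cdot,\lambda)$ is the scalar conjugate of the proper lower semicontinuous convex function $k(x')=\min\{\lambda s:(x',s)\in C\}$. Hence $\langle x,u\rangle-k(x)=\sigma(u,\lambda)$, and the supremum $\sigma(u,\lambda)$ is attained. This happens for at most countably many $\lambda$.

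*Failure of (c).* Let $F(x)=\{sv:(x,s)\in C\}$. It is supercoercive and has a closed convex epigraph. Choose $\nu$ with $\nu\cdot e=0$ and $\nu\cdot v=1$. For small $|\lambda|$, the vector $\mu_0+\lambda\nu$ lies in $\operatorname{int}D^0$, and its supremum on $Y(\langle\cdot,u\rangle e)$ is $\sigma(u,\lambda)$. If this set were closed, (2.1) would make all these suprema attained, and hence attained on $C$. So no $u$ has the property in (c). This completes the proof.

**Corollary 5.1** *If $X$ has the RNP and $F$ is as in (c), then $F^*(T)$ is attained for a dense set of $T\in L(X,R^p)$.*

(Proof) Apply (c) to $x\mapsto F(x)-T_0x$ for each $T_0$.

**Remark 5.1** For $p=1$, statements (b) and (c) hold in every Banach space by [6]. For $p\ge2$, (b) holds when $X'=\ell_\infty$ and fails when $X'=L_\infty[0,1]$. In the latter case one may take $\sigma(u,\lambda)=\operatorname{ess\,sup}_\omega(u(\omega)-\lambda\omega)$, because the sets on which these essential suprema are reached are almost disjoint.

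Our counterexample has $\operatorname{dom}W=X'$. So in infinite dimensions, the supporting hyperplane in Proposition 6.3 of [1] needs a further hypothesis, such as continuity in the topology that defines the multipliers.

**Remark 5.2** The interior in (b) cannot be replaced by the whole domain. Let $X=\ell_2$, $D=R^2_+$, $g(u)=\sum nu_n^2$ and $w=(n^{-3/2})_n$. For $\lambda\in R$ put $\varphi(\lambda,u)=(\lambda,g(u+\lambda w))$, read as $+\infty$ when $g$ is infinite.

This problem is closed convex, and for $u\in\operatorname{dom}W$ a half-line of values $\lambda$ is efficient. By separation, a multiplier at $\lambda$ makes $g$ subdifferentiable at $u+\lambda w$. This means $\sum n^2(u_n+\lambda w_n)^2<\infty$, which holds for at most one $\lambda$. So no point is stable.

# Part II: Nonconvex Problems

## 6. Generic attainment of the supremum

Stegall's principle needs no convexity, so one may expect the same of Corollary 5.1. In this section we prove this under a smoothness condition that depends on $p$.

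Let $X=E'$. The modulus of asymptotic smoothness of $E$ (see [18]) is

$$\rho_E(t)=\sup_{\|w\|\le1}\ \inf_Z\ \sup\{\|w+tg\|-1:\ g\in E,\ \|g\|\le1,\ g\perp Z\},$$

where $w\in E$ and $Z$ runs over the finite-dimensional subspaces of $X$. For $1<q<\infty$ we have $\rho_{\ell_q}(t)=(1+t^q)^{1/q}-1$. For $t\le1$ we have $\rho_{c_0}(t)=0$.

A comparison of this modulus with the dimension of the range also governs Fréchet differentiability of Lipschitz maps in the work of Lindenstrauss, Preiss and Tišer [18]. The quantity that increases in our proof is the dominated volume, known in multiobjective optimization from [19].

**Theorem 6.1** *Let $X=E'$ with $\liminf_{t\downarrow0}\rho_E(t)/t^p=0$. Let $F$ be a supercoercive map from $X$ to $R^p$ with nonempty norm closed epigraph. Then $F^*(T)$ is attained for all $T$ in a dense $G_\delta$ subset of $L(X,R^p)$.*

(Proof) Let $M(T,r,\varepsilon)$ be the set of $x$ for which some $y$ satisfies

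$$(x,y)\in\operatorname{epi}F,\qquad|Tx-y|<r,\qquad Tx-y+\varepsilon e\notin Y(T).$$

By (2.1), bounds on $\|T\|$ and $|Tx-y|$ give a bound on $\|x\|$.

Let $G(r,\delta)$ consist of those $T$ for which, for some $r'>r$ and $\varepsilon>0$, all points of $M(T,r',\varepsilon)$ have distance at most $\delta$ from one finite-dimensional subspace.

*The set $G(r,\delta)$ is open.* Let $r<r''<r'$. It suffices to show that $M(T',r'',\varepsilon/2)\subset M(T,r',\varepsilon)$ for $T'$ near $T$. Take $x$ in the first set, with its $y$. Since $x$ is bounded, $|Tx-y|<r'$. Suppose that $Tx-y+\varepsilon e=Tx'-y'$ with $(x',y')\in\operatorname{epi}F$. Then $x'$ is bounded too, and

$$T'x'-y'=T'x-y+\varepsilon e+(T'-T)(x'-x)\geqq T'x-y+\tfrac\varepsilon2e.$$

This contradicts the choice of $(x,y)$.

*The set $G(r,\delta)$ is dense.* Otherwise there are $T_0$ and $\eta>0$ such that it contains none of the operators

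$$T_v=T_0+\eta\langle v,\cdot\rangle e,\qquad v\in E,\ \|v\|\le2.$$

Let $Q$ be the open ball of radius $r+2$ about $0$ in $R^p$, and put

$$V(v)=\operatorname{vol}\big(Q\cap(Y(T_v)-\operatorname{int}D)\big),\qquad\kappa=\operatorname{vol}\{y:0<y<e\}.$$

Given $\theta\in(0,1)$, take a small $t\in(0,1)$ with $\rho_E(t)<\theta t^p$, and put $\varepsilon=\eta\delta t/2$. We claim that if $\|v\|\le s$ and $1\le s\le2$, there is $v'\in E$ with

$$\|v'\|\le s+\theta t^p,\qquad V(v')\ge V(v)+\tfrac12\kappa\varepsilon^p.\tag{6.1}$$

The set measured by $V(v)$ is the union of the open sets $Q\cap(T_vx-y-\operatorname{int}D)$ over $(x,y)\in\operatorname{epi}F$. Finitely many of them cover it up to volume $\kappa\varepsilon^p/2$. Choose a finite-dimensional $Z$ containing the corresponding points $x$, and so large that $\|v/s+tg\|\le1+\theta t^p$ whenever $\|g\|\le1$ and $g\perp Z$.

Since $T_v\notin G(r,\delta)$, there is $(x,y)\in\operatorname{epi}F$ such that, with $z=T_vx-y$,

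$$|z|<r+1,\qquad z+\varepsilon e\notin Y(T_v),\qquad\operatorname{dist}(x,Z)>\delta.$$

As $Z$ is weak* closed, some $g\in E$ satisfies $\|g\|\le1$, $g\perp Z$ and $\langle g,x\rangle\ge\delta$. Put $v'=v+tg$. Then

$$\|v'\|\le(s-1)+\|v/s+tg\|\le s+\theta t^p.$$

The finitely many chosen cones do not move, while $z+2\varepsilon e\in Y(T_{v'})$. The order interval $\{w:z+\varepsilon e<w<z+2\varepsilon e\}$ has volume $\kappa\varepsilon^p$ and lies in $Q$ when $t$ is small. It is contained in $Y(T_{v'})-\operatorname{int}D$ and is disjoint from $Y(T_v)$. This proves (6.1).

Starting from $v=0$ and $s=1$, we can apply (6.1) at least $1/(2\theta t^p)$ times. Hence

$$\operatorname{vol}Q\ge\frac{\kappa}{4\theta}\Big(\frac{\eta\delta}2\Big)^p,$$

which is false for small $\theta$. This proves density.

Finally let $T\in\bigcap_{k,n\ge1}G(k,1/n)$, and suppose that $z\in cl\,Y(T)\setminus Y(T)$. Write $z-e/j=Tx_j-y_j$ with $(x_j,y_j)\in\operatorname{epi}F$. For every $r'>|z|$ and $\varepsilon>0$, the points $x_j$ eventually lie in $M(T,r',\varepsilon)$. So they form a bounded sequence which, for each $n$, lies within $1/n$ of a finite-dimensional subspace. A subsequence converges to some $x$. Since $\operatorname{epi}F$ is closed, it contains $(x,Tx-z)$. Thus $z\in Y(T)$, a contradiction.

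## 7. Sharpness of the exponent

In this section we show that the power $t^p$ cannot be improved, and that the principle fails at the critical exponent itself. The construction uses a level that rises only when too many earlier points stand above it.

**Lemma 7.1** *Let $p\ge2$. There are finite convex functions $\Psi_n(t)=\Psi_n(t_1,\dots,t_n)$ with $0=\Psi_0\le\Psi_1\le\cdots$ such that*

$$\sum_{k\le n}\big(t_k+\Psi_{k-1}(t)-\Psi_n(t)\big)_+^{p-1}\le1,\qquad\Psi_n(t)\le\frac1p\sum_{k\le n}|t_k|^p.$$

(Proof) Define $\Psi_n(t)$ as the least $\lambda\ge\Psi_{n-1}(t)$ for which

$$\sum_{k\le n}(t_k+\Psi_{k-1}(t)-\lambda)_+^{p-1}\le1.$$

The function $s\mapsto s_+^{p-1}$ is convex and nondecreasing. By induction, both conditions on $(t,\lambda)$ are convex, so $\Psi_n$ is convex.

If $\Psi_{j-1}\le\lambda<\Psi_j$, the sum over $k\le j$ exceeds $1$. Therefore

$$1\le\sum_{k\le n:\ \Psi_{k-1}\le\lambda}(t_k+\Psi_{k-1}-\lambda)_+^{p-1}\qquad\text{for }0\le\lambda<\Psi_n.$$

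Integration over $\lambda$ gives $\Psi_n\le\sum_{k\le n}(t_k)_+^p/p$.

**Theorem 7.1** *Let $p\ge2$. Suppose that $X$ contains a sequence $(\xi_n)$ with uniformly bounded biorthogonal functionals $(\xi_n')$ such that, for some $K$,*

$$\sum_n|\langle\xi_n,u\rangle|^p\le K^p\|u\|^p\qquad\forall u\in X'.\tag{7.1}$$

*Then there is a supercoercive function $f:X\to R^p\cup\{+\infty\}$ with nonempty norm closed epigraph such that $f^*(T)$ is attained for no $T\in L(X,R^p)$.*

(Proof) Let $\kappa$ be the $(p-1)$-dimensional volume of $(e-D)\cap H$. Take a closed ball $S\subset H$ about $0$ of volume greater than $\kappa$, and a countable dense set $S_0\subset S$.

For each $k\ge0$ choose a countable family $\mathcal L_k$ of affine functions $L(t)=\sum_{i\le k}\alpha_it_i-\beta$ whose supremum is $\Psi_k$. Put $x_L=\sum_i\alpha_i\xi_i$ and $\beta_L=\beta$. With $p'=p/(p-1)$, condition (7.1) and Lemma 7.1 give

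$$\|x_L\|\le K\|\alpha\|_{p'},\qquad\beta_L\ge\|\alpha\|_{p'}^{p'}/p'.\tag{7.2}$$

Choose a sequence $(L_n,s_n)_{n\ge1}$ with $L_n\in\bigcup_{k<n}\mathcal L_k$ and $s_n\in S_0$, in which every pair of $(\bigcup_k\mathcal L_k)\times S_0$ occurs infinitely often. Define

$$x_n=x_{L_n}+\xi_n,\qquad f(x_n)=\beta_{L_n}e-s_n,$$

and let $f=+\infty$ elsewhere. For $k<n$ we have $\langle x_n-x_k,\xi_n'\rangle=1$. So the $x_n$ are uniformly separated, and $\operatorname{epi}f$ is closed. By (7.2) and $\|\xi_n\|\le K$, the function $f$ is supercoercive.

Fix $T$. Put $t_n=\mu_0\cdot T\xi_n$ and $z_n=Tx_n-f(x_n)$, so that $Y(T)=\bigcup_n(z_n-D)$. By (7.1), $t\in\ell_p$ and $T\xi_n\to0$. By Lemma 7.1, $\Psi=\lim_n\Psi_n(t)$ is finite.

For each $L$ put $w_L=Tx_L-\beta_Le$. Since $T\xi_n\to0$ and every pair recurs, $w_L+S\subset cl\,Y(T)$. The numbers $\mu_0\cdot w_L=L(t)$ have supremum $\Psi$. By (2.1), the $w_L$ with $L(t)\ge\Psi-1$ form a bounded set. Passing to a limit, we obtain $w$ with

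$$\mu_0\cdot w=\Psi,\qquad w+S\subset cl\,Y(T).$$

On the other hand, $\mu_0\cdot z_n=L_n(t)+t_n\le\Psi_{n-1}(t)+t_n$. The cone $z_n-D$ meets the hyperplane $w+H$ in a set of volume $\kappa(\mu_0\cdot z_n-\Psi)_+^{p-1}$. By Lemma 7.1, these volumes add up to at most

$$\kappa\sum_n\big(t_n+\Psi_{n-1}(t)-\Psi\big)_+^{p-1}\le\kappa<\operatorname{vol}S.$$

Some point of $w+S$ is therefore outside $Y(T)$, and $Y(T)$ is not closed. This completes the proof.

**Corollary 7.1** *Let $p\ge2$, and consider supercoercive maps into $R^p$ with nonempty norm closed epigraph.*

*(1) On $\ell_r$ with $1\le r<p/(p-1)$, the conjugate of every such map is attained on a dense $G_\delta$ set of operators.*

*(2) On $\ell_r$ with $r\ge p/(p-1)$, on every infinite-dimensional Hilbert space, and on $L_r[0,1]$ with $1\le r\le\infty$, some such map has a conjugate that is attained at no operator.*

(Proof) In (1) the predual is $c_0$, or $\ell_q$ with $q>p$, so Theorem 6.1 applies. In (2) the unit vectors of $\ell_r$ satisfy (7.1). So do the images of the unit vectors under an isomorphic embedding of $\ell_2$, and each of the remaining spaces admits such an embedding.

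## 8. Conclusion

We have determined when the perturbation theorem of Brøndsted and Rockafellar extends to Tanino's stability. For closed convex problems with at least two objectives and weak* continuous multipliers, it holds in the norm interior of the domain precisely when the space $X$ from which the multipliers are drawn has the Radon–Nikodým property. The answer does not depend on the ordering cone, and it is the same for all $p\ge2$.

Without convexity, attainment of the whole supremum does depend on the number of objectives. For supercoercive maps with closed epigraph on $\ell_r$, it is generic for every such map exactly when $r<p/(p-1)$.

Two questions remain. The necessity in Theorem 5.1(c) concerns perturbations that add the same functional in the direction $e$, and we do not know whether the weaker conclusion of Corollary 5.1 also forces the RNP. We also do not have a characterization of all Banach spaces in which the nonconvex principle holds.
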